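# A Direct Proof of Linear Convergence for Progressive Decoupling in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a convex linkage problem with a primal-dual solution, Rockafellar showed that progressive decoupling converges under summable minimization errors and summably varying metrics that respect the linkage subspace. With a relative error criterion and metric subregularity of modulus $a$ at the limit, the distance to the solution set moreover decreases Q-linearly, with asymptotic factor at most $a/\sqrt{1+a^2}$. We give a short, self-contained proof of both assertions under the same hypotheses. It rests on one monotonicity inequality and the theorem of Pythagoras, and uses no resolvents, no maximal monotonicity and no convergence theory for the proximal point algorithm. Under the hypotheses of the rate theorem, we also show that the iterates themselves converge Q-linearly in the limiting metric, with the same bound on the factor, even when solutions are not unique.

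**Keywords:** *convex optimization, linkage problems, progressive decoupling, inexact minimization, variable metrics, metric subregularity, linear convergence.*

## 1 Introduction

Let $H$ be a finite-dimensional Hilbert space, $S$ a subspace, and $\varphi$ a closed proper convex function on $H$ with conjugate $\varphi^*$. The associated *linkage* problem and its dual are

$$\text{(P)}\quad \text{minimize } \varphi(z) \text{ over } z\in S, \qquad\qquad \text{(D)}\quad \text{maximize } -\varphi^*(w) \text{ over } w\in S^\perp .$$

Their joint optimality condition asks for a point where a subspace of $H\times H$ meets a graph. We write

$$L=S\times S^\perp,\qquad G=\operatorname{gph}\partial\varphi,\qquad U=L\cap G,$$

and assume throughout that $U\neq\emptyset$. On $L$, Fenchel's inequality reads $\varphi(z)+\varphi^*(w)\ge 0$, with equality exactly on $U$. Hence $U=Z\times W$, where $Z$ and $W$ are the solution sets of (P) and (D). In particular, $U$ is closed and convex.

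Progressive decoupling, introduced in [11], looks for a point of $U$ through minimizations in which the constraint $z\in S$ is dropped. Let $P$ and $P^\perp$ be the projections onto $S$ and $S^\perp$, and let $\|z\|_J=\langle z,Jz\rangle^{1/2}$ for a self-adjoint positive-definite $J$. The version studied by Rockafellar in [15] uses a sequence of such mappings $J_k$.

**Progressive Decoupling Algorithm PDA** (as in [15]). *Starting from $z^0\in S$ and $w^0\in S^\perp$, repeat*

$$\begin{aligned}
&\text{(a)}\quad \hat z^{k+1}\approx\operatorname{argmin}\varphi^k,\quad\text{where}\quad \varphi^k(z)=\varphi(z)-\langle w^k,z\rangle+\tfrac12\|z-z^k\|_{J_k}^2,\\
&\text{(b)}\quad z^{k+1}=P\hat z^{k+1},\qquad w^{k+1}=w^k-J_kP^\perp\hat z^{k+1}.
\end{aligned}$$

The main result of [15] has two parts. Its Theorem 2.3 gives convergence to a point of $U$, under conditions on the metrics and the errors. Its Theorem 2.5 gives a linear rate, under a tighter error criterion and metric subregularity. Both are deduced from [14, Theorem 4.1], which in turn applies the variable-metric proximal point theory of [13] to Spingarn's partial inverse [17] of $\partial\varphi$. That route needs the maximal monotonicity of the partial inverse and the identification of its resolvents with exact decoupling steps. The stopping criteria must then be converted into bounds on the distance from those exact steps, and only then does the convergence analysis begin.

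Recent work has widened the scope of the method. Li, Rockafellar and Sun [5] allow semidefinite proximal terms, and Buscaglia, Lotito and Parente [2] allow nonsymmetric ones. Both proceed by reduction to a proximal point method for the partial inverse. Zhang, Yang and Sun [18] analyze a progressive hedging variant with a different stopping rule, using the exact subproblem solution as a comparison point.

The proof below makes no such reduction and never refers to an exact step. Step (a), although inexact, supplies a point lying exactly on $G$. Up to the error, this point is no farther from any solution than the current iterate, and step (b) projects it orthogonally onto $L$. Convergence follows from these two facts. Metric subregularity makes the projection shrink the distance to $U$ by the factor $a/\sqrt{1+a^2}$, which gives the rate. The varying metrics are handled once, by rescaling them into a decreasing sequence of norms.

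Several of these ideas have earlier sources. The closest is the work of Mahey, Oualibouch and Pham Dinh Tao [7]. They viewed Spingarn's method as a move to the graph followed by a projection, and proved its convergence without the partial inverse, for exact steps and fixed scaling. The identity in the proof of Proposition 2.1 is the one behind Minty's parameterization [8]. Working with the graph point produced by an inexact step is familiar from Solodov and Svaiter [16], and the cluster-point argument is the usual quasi-Fejér one; see [3]. The Pythagorean relation used in Proposition 2.3 appears in [2, (49)–(51)], where it serves to derive subregularity from subtransversality. The form of the rate goes back to Rockafellar [10] and Luque [6], and Leventhal [4] analyzed the exact proximal point method under subregularity. Our contribution is to show that the picture in [7] yields the whole inexact, variable-metric theorem, including its sharp constant.

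Section 2 proves Theorems 2.3 and 2.5 of [15], restated as Theorems 2.2 and 2.4. Beyond Fenchel's inequality, it uses three textbook facts [9, Sections 23–24]:

- $G$ is closed.
- $\langle x-z,y-w\rangle\ge0$ whenever $(x,y)$ and $(z,w)$ are in $G$.
- Adding a convex quadratic function to $\varphi$ adds its gradient to $\partial\varphi$.

Section 3, which is not needed for those proofs, shows that the constant is sharp and transfers the rate to the iterates. The nonconvex extension in [15, Section 4] is not treated here.

## 2 Convergence and its rate in convex optimization

The assumptions are those of [15]. Each $J_k$ maps $S$ and $S^\perp$ into themselves, so that

$$J_kP=PJ_k,\qquad J_k=B_kP+C_kP^\perp, \tag{2.1}$$

where $B_k$ and $C_k$ are the restrictions of $J_k$ to $S$ and $S^\perp$. There are numbers $\beta_k,\gamma_k\ge1$ with $\prod_k\beta_k<\infty$ and $\prod_k\gamma_k<\infty$ such that, for $k\ge1$, $z\in S$ and $w\in S^\perp$,

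$$\begin{aligned}
\beta_k^{-1}\|z\|_{B_{k-1}}&\le\|z\|_{B_k}\le\beta_k\|z\|_{B_{k-1}},\\
\gamma_k^{-1}\|w\|_{C_{k-1}^{-1}}&\le\|w\|_{C_k^{-1}}\le\gamma_k\|w\|_{C_{k-1}^{-1}}.
\end{aligned} \tag{2.2}$$

The approximation in step (a) satisfies

$$\operatorname{dist}_{J_k^{-1}}\big(0,\partial\varphi^k(\hat z^{k+1})\big)\le\varepsilon_k,\qquad\text{where } \varepsilon_k>0,\quad \textstyle\sum_k\varepsilon_k<\infty. \tag{2.3}$$

We first choose the norms. Let $\alpha_k=\max\{\beta_k,\gamma_k\}$ and $\pi_k=\prod_{j>k}\alpha_j$, so that $\pi_k$ decreases to $\pi_\infty:=1$. Since inversion reverses the order of positive-definite mappings, (2.2) gives $J_k\preceq\alpha_k^2J_{k-1}$ and $J_k^{-1}\preceq\alpha_k^2J_{k-1}^{-1}$. The positive-definite sequences $\pi_k^2J_k$ and $\pi_k^2J_k^{-1}$ are therefore nonincreasing, and so they converge. Thus $J_k$ and $J_k^{-1}$ both converge, and the limit $J_\infty=B_\infty P+C_\infty P^\perp$ is positive-definite. On $H\times H$ define

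$$|(z,w)|_k=\pi_k\sqrt{\|z\|_{J_k}^2+\|w\|_{J_k^{-1}}^2},\qquad k=0,1,\dots,\infty .$$

These norms decrease to $|\cdot|_\infty$, uniformly on its unit sphere:

$$|\cdot|_\infty\le|\cdot|_{k+1}\le|\cdot|_k\le\theta_k|\cdot|_\infty\qquad\text{for numbers } \theta_k\to1. \tag{2.4}$$

By (2.1), the mapping $\Pi(z,w)=(Pz,P^\perp w)$ is the orthogonal projection onto $L$ in every one of these norms. Hence

$$|g-p|_k^2=|\Pi g-p|_k^2+|g-\Pi g|_k^2\qquad\text{for } g\in H\times H,\ p\in L,\ k\le\infty. \tag{2.5}$$

Now consider an iteration. The set $\partial\varphi^k(\hat z^{k+1})$ is closed, and it is nonempty by (2.3). Let $e^k$ be an element of least $J_k^{-1}$-norm, and put

$$p^k=(z^k,w^k),\qquad g^k=\big(\hat z^{k+1},\ w^k-J_k(\hat z^{k+1}-z^k)+e^k\big),\qquad \eta_k=\pi_k\|e^k\|_{J_k^{-1}}. \tag{2.6}$$

Then $p^k\in L$. Also $g^k\in G$, because $\partial\varphi^k(z)=\partial\varphi(z)-w^k+J_k(z-z^k)$. The errors $\eta_k\le\pi_0\varepsilon_k$ are summable.

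**Proposition 2.1** (the two halves of an iteration). *For every $k$ and every $p\in U$,*

$$|g^k-p|_k\le|p^k-p|_k+\eta_k\qquad\text{and}\qquad |p^{k+1}-\Pi g^k|_k\le\eta_k. \tag{2.7}$$

**Proof.** The linear mapping $A(z,w)=\pi_k(J_kz+w)$ satisfies $Ag^k=Ap^k+\pi_ke^k$ and

$$\|A(z,w)\|_{J_k^{-1}}^2=|(z,w)|_k^2+2\pi_k^2\langle z,w\rangle .$$

The last term is nonnegative at $g^k-p$, since both points are in $G$. It vanishes at $p^k-p$, since both points are in $L$. Therefore

$$|g^k-p|_k\le\|A(g^k-p)\|_{J_k^{-1}}\le\|A(p^k-p)\|_{J_k^{-1}}+\eta_k=|p^k-p|_k+\eta_k .$$

Next, (2.1), (2.6) and step (b) give $\Pi g^k=p^{k+1}+\Pi(0,e^k)$, and $|\Pi(0,e^k)|_k\le|(0,e^k)|_k=\eta_k$. □

**Theorem 2.2** (global convergence; [15, Theorem 2.3]). *Suppose that $U\ne\emptyset$ and that (2.1), (2.2) and (2.3) hold. Then, from any $(z^0,w^0)\in S\times S^\perp$, the PDA iterates $(z^k,w^k)$ converge to some $(\bar z,\bar w)\in Z\times W$.*

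**Proof.** For any $p\in U$, (2.4), (2.5) and (2.7) give

$$|p^{k+1}-p|_{k+1}-\eta_k\ \le\ |\Pi g^k-p|_k\ \le\ |g^k-p|_k\ \le\ |p^k-p|_k+\eta_k. \tag{2.8}$$

Comparing the two ends, we see that

$$|p^k-p|_k+2\textstyle\sum_{j\ge k}\eta_j\quad\text{is nonincreasing in } k. \tag{2.9}$$

So $|p^k-p|_k$ has a finite limit, and all four members of (2.8) tend to that limit. By (2.5), $|g^k-\Pi g^k|_k\to0$. Hence $g^k-p^{k+1}\to0$, by (2.7) and (2.4).

The sequence $p^k$ is bounded, so it has a cluster point $\bar p\in L$. This is also a cluster point of the sequence $g^k$ in the closed set $G$, so $\bar p\in U$. Now take $p=\bar p$. The convergent sequence $|p^k-\bar p|_k$ has a subsequence tending to $0$, and therefore $p^k\to\bar p$. □

For a rate, the middle inequality in (2.8) has to be improved by a factor less than 1. The hypothesis that provides this is stated in [15] through the partial inverse $T$ of $\partial\varphi$, defined by

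$$\operatorname{gph}T=\{(Px+P^\perp y,\ Py+P^\perp x)\mid(x,y)\in G\}.$$

The second component vanishes exactly when $(x,y)\in L$, so $T^{-1}(0)=\{z+w\mid(z,w)\in U\}$. Let $J^\#_\infty=B_\infty P+C_\infty^{-1}P^\perp$. For $(\bar z,\bar w)\in U$, the mapping $T$ is *metrically subregular* at $\bar z+\bar w$ for $0$ if there is $a\in(0,\infty)$ such that

$$\operatorname{dist}_{J_\infty^\#}\big(u,T^{-1}(0)\big)\le a\,\|v\|_{(J_\infty^\#)^{-1}}\qquad\text{for all } u \text{ near } \bar z+\bar w \text{ and all } v\in T(u). \tag{2.10}$$

The *modulus* $a_\#$ is the infimum of such $a$, with the neighborhood allowed to depend on $a$. We write $D_k(g)=\min_{p\in U}|g-p|_k$ for $k\le\infty$.

**Proposition 2.3** (subregularity makes the projection contract). *Suppose that (2.10) holds. Then, for all $g\in G$ with $\Pi g$ near $(\bar z,\bar w)$,*

$$D_\infty(\Pi g)\le\frac{a}{\sqrt{1+a^2}}\,D_\infty(g).$$

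**Proof.** For $g=(x,y)$, take $u=Px+P^\perp y$ and $v=Py+P^\perp x\in T(u)$. By the definitions of the norms,

$$\|u-(z+w)\|_{J_\infty^\#}=|\Pi g-(z,w)|_\infty\ \text{ for }(z,w)\in L,\qquad \|v\|_{(J_\infty^\#)^{-1}}=|g-\Pi g|_\infty .$$

So (2.10) says that $D_\infty(\Pi g)\le a|g-\Pi g|_\infty$ when $\Pi g$ is near $(\bar z,\bar w)$. Minimizing over $p\in U$ in (2.5) then gives

$$D_\infty(g)^2=D_\infty(\Pi g)^2+|g-\Pi g|_\infty^2\ge(1+a^{-2})\,D_\infty(\Pi g)^2.\qquad\square$$

We say that $s_k\ge0$ converges to $0$ *Q-linearly at the rate* $b_\#<1$ if, for each $b>b_\#$, one has $s_{k+1}\le b\,s_k$ for all large $k$. This bounds the asymptotic factor from above. The rate in [15] must be understood in the same way, since individual runs can be faster (Example 3.1).

**Theorem 2.4** (linear convergence and its rate; [15, Theorem 2.5]). *In the setting of Theorem 2.2, tighten (2.3) to*

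$$\operatorname{dist}_{J_k^{-1}}\big(0,\partial\varphi^k(\hat z^{k+1})\big)\le\varepsilon_k\min\{1,\|\hat z^{k+1}-z^k\|_{J_k}\}. \tag{2.11}$$

*Suppose that $T$ is metrically subregular at $\bar z+\bar w$ for $0$, with modulus $a_\#$, where $(\bar z,\bar w)$ is the limit of the iterates. Then*

$$d^k=\sqrt{\operatorname{dist}_{J_k}^2(z^k,Z)+\operatorname{dist}_{J_k^{-1}}^2(w^k,W)}$$

*converges to $0$ Q-linearly at the rate $b_\#=a_\#/\sqrt{1+a_\#^2}$.*

**Proof.** Put $\delta_k=D_k(p^k)=\pi_kd^k$. Taking $p\in U$ nearest to $p^k$ in (2.7) gives $|g^k-p^k|_k\le2\delta_k+\eta_k$. Since $\hat z^{k+1}-z^k$ is the first component of $g^k-p^k$, (2.11) implies $\eta_k\le\varepsilon_k(2\delta_k+\eta_k)$. Thus

$$\eta_k\le4\varepsilon_k\delta_k\qquad\text{once }\varepsilon_k\le\tfrac12. \tag{2.12}$$

Fix $a>a_\#$ and let $b=a/\sqrt{1+a^2}$. By (2.7) and Theorem 2.2, $\Pi g^k\to(\bar z,\bar w)$, so Proposition 2.3 applies to $g^k$ for large $k$. Minimize over $p\in U$ in (2.8), and use that proposition and (2.4) for the middle inequality:

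$$\delta_{k+1}-\eta_k\ \le\ D_k(\Pi g^k)\ \le\ \theta_kb\,D_k(g^k)\ \le\ \theta_kb\,(\delta_k+\eta_k).$$

With (2.12), this gives

$$\delta_{k+1}\le\big[\theta_kb(1+4\varepsilon_k)+4\varepsilon_k\big]\,\delta_k\qquad\text{for large }k. \tag{2.13}$$

The bracket tends to $b$, and $\pi_k\to1$, so $d^{k+1}\le(b+o(1))\,d^k$. Finally, $b$ decreases to $b_\#$ as $a$ decreases to $a_\#$. □

The statements in [15] also express the stopping criteria, the dual update and $d^k$ in terms of $B_k$ and $C_k$. Those expressions follow at once from (2.1) and the orthogonal decomposition given by step (b),

$$\hat z^{k+1}-z^k=(z^{k+1}-z^k)-C_k^{-1}(w^{k+1}-w^k).$$

In particular, $\|\hat z^{k+1}-z^k\|_{J_k}^2=\|z^{k+1}-z^k\|_{B_k}^2+\|w^{k+1}-w^k\|_{C_k^{-1}}^2$.

## 3 Sharpness and convergence of the iterates

Proposition 2.3 suggests reading $a_\#$ as the cotangent, and $b_\#$ as the cosine, of the angle at which $G$ meets $L$. In the simplest case this is literally so. A general discussion of the tightness of the rate is in [13].

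**Example 3.1** (two lines). *Let $H=\mathbb R^2$ and $J_k=I$. Let $S$ and $V$ be lines through the origin at an angle $\omega\in(0,\pi/2)$, and let $\varphi$ be the indicator of $V$. Then $b_\#=\cos\omega$, and exact minimization gives $d^{k+1}=b_\#d^k$. So the constant in Theorem 2.4 cannot be lowered. In the product of two such problems, with angles $\omega<\omega'$, one still has $b_\#=\cos\omega$, but some runs have the smaller factor $\cos\omega'$.*

**Detail.** Take $\beta_k=\gamma_k=1$, so that all the norms are Euclidean. Here $G=V\times V^\perp$ and $U=\{0\}$. Every $g\in G$ has $|\Pi g|=|g|\cos\omega$ and $|g-\Pi g|=|g|\sin\omega$, so $a_\#=\cot\omega$. The term $\langle z,w\rangle$ in the proof of Proposition 2.1 vanishes on $G$. With $e^k=0$, that proof therefore gives $|g^k|=|p^k|$ and $p^{k+1}=\Pi g^k$. In the product problem, the modulus is the larger of the two cotangents, and a run that starts at zero in the first factor stays at zero there. □

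For the case of nonunique solutions, [15] asserts a rate only for the distances $d^k$. It raises the possibility that the iterates come near $Z\times W$ quickly while spiraling slowly toward their limit. The estimates of Section 2 exclude this. The argument uses the idea that proximal iterates approach the solution set along normal directions, which is due to Rockafellar [12]; see [1] for Fejér monotone sequences. What has to be checked is that this behavior survives the varying metric and the errors allowed by (2.11).

**Theorem 3.2** (linear convergence of the iterates). *Under the assumptions of Theorem 2.4, let*

$$t_k=\sqrt{\|z^k-\bar z\|_{J_\infty}^2+\|w^k-\bar w\|_{J_\infty^{-1}}^2}.$$

*Either $t_k=0$ for all large $k$, or $t_k>0$ for all large $k$ and $d^k/t_k\to1$. In both cases, $t_k$ converges to $0$ Q-linearly at the rate $b_\#$.*

**Proof.** Let $\bar p=(\bar z,\bar w)$, so that $t_k=|p^k-\bar p|_\infty$. By (2.13), after discarding finitely many indices we may assume that $\delta_k$ is nonincreasing and that (2.12) applies. Then

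$$\sigma_k:=2\sum_{j\ge k}\eta_j\le8\delta_k\sum_{j\ge k}\varepsilon_j .$$

The sequence in (2.9) is bounded below by its limit, so

$$|\bar p-p|_\infty\le\theta_k|p^k-p|_\infty+\sigma_k\qquad\text{for all }p\in U. \tag{3.1}$$

If some $\delta_k$ vanishes, so do all later ones, and (3.1) with $p=p^k$ shows that $p^k=\bar p$ from then on.

Otherwise $0<\delta_k\le\theta_kt_k$ for all $k$. Hence $\sigma_k/t_k\to0$ and $\limsup\delta_k/t_k\le1$. Pass to a subsequence along which $\delta_k/t_k$ tends to its lower limit and the unit vectors $h^k=(p^k-\bar p)/t_k$ tend to some $h$.

Fix $q\in U$ and $\lambda>0$. By convexity, $p=\bar p+\lambda t_k(q-\bar p)$ lies in $U$ for large $k$. Substituting it in (3.1), dividing by $t_k$ and passing to the limit gives

$$|\lambda(q-\bar p)|_\infty\le|h-\lambda(q-\bar p)|_\infty .$$

In the inner product of $|\cdot|_\infty$, this says $2\lambda\langle h,q-\bar p\rangle_\infty\le1$. As $\lambda>0$ is arbitrary, $\langle h,q-\bar p\rangle_\infty\le0$. Consequently, for every $q\in U$ and every $k$,

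$$|p^k-q|_k\ge\langle h,p^k-q\rangle_\infty\ge\langle h,p^k-\bar p\rangle_\infty=t_k\langle h,h^k\rangle_\infty .$$

Thus $\delta_k/t_k\ge\langle h,h^k\rangle_\infty$, and the right side tends to $1$ along the subsequence. It follows that $\delta_k/t_k\to1$ along the whole sequence. Since $\delta_k=\pi_kd^k$, also $d^k/t_k\to1$, and $t_k$ inherits the rate in Theorem 2.4. □
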